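# Positive Dependence in Difference-in-Differences with Few Treated Units: An Exact Bound for Two Units and a Square-Root Improvement of the Benjamini–Hochberg Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much positive dependence among treated units can shorten confidence intervals in Difference-in-Differences (DID), when the controls identify only the marginal distribution of the errors. The available method projects the Benjamini–Hochberg procedure onto the average effect. For two treated units, we derive the smallest valid critical value exactly. For $N$ treated units and errors with decreasing tail density, we show that the levels $k\tau/N$ of that method can be raised to $(k+(\sqrt k-2)_+/3)\tau/N$. The order $\sqrt k$ cannot be improved. We also show that the smallest valid critical value lies below the expected-shortfall bound by an amount of exact order $N^{-1/2}$, and that the projection recovers a vanishing fraction of this amount.

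## 1 Introduction

With few treated units, the DID estimator carries the average error of those units however many controls are available. Conley and Taber (2011) and Ferman and Pinto (2019) recover the distribution of this average from control residuals, using independence or a known spatial structure. Alvarez and Ferman (2020, henceforth AF) allow for spatial correlation of unknown form. Their Method 1 is valid under any dependence. Their Method 2 assumes that the absolute errors are positively regression dependent (PRDS), and projects a confidence region obtained from the procedure of Benjamini and Hochberg (1995, henceforth BH).

We ask what the smallest valid critical value is under the assumption of Method 2. That method rests on the Simes inequality, which is an equality under independence. But this inequality concerns individual order statistics, while the DID estimator depends on an average. We obtain (i) an exact answer for two treated units, (ii) a Simes-type inequality for partial sums, which allows larger levels, and (iii) the exact order of the gain from positive dependence as the number of treated units grows.

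Sharp bounds on quantiles of sums under arbitrary dependence are given by Makarov (1982), Rüschendorf (1982) and Wang, Peng and Yang (2013). Vovk and Wang (2020) and Chen et al. (2020) use such bounds to calibrate means of p-values. Williamson and Downs (1990), Bignozzi, Puccetti and Rüschendorf (2015) and Lux and Papapantoleon (2016) add dependence information such as pointwise bounds on the copula. Frandsen and Lefgren (2021) use bivariate regression dependence to bound the distribution of a difference.

Under PRDS, the closest results are the inequality of Simes (1986), as extended by Sarkar (1998) and Benjamini and Yekutieli (2001), and a recent sharp crossing inequality (arXiv:2612.40193). These compare each ordered p-value with its own threshold. We are not aware of earlier sharp or rate-sharp bounds for the upper quantiles of an integrable average under PRDS.

## 2 Setting

There are $N\ge2$ treated units and $N_0$ controls. Let $\hat\alpha$ be the DID estimator of the average effect $\alpha$, and fix a level $\tau\in(0,1/2]$. The post-pre difference in average errors of treated unit $s$ is $h_s\xi_s$, where $h_s>0$ and the $\xi_s$ share a continuous distribution $F$ with mean zero.

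We maintain Assumptions 2.1 and 4.1 of AF, and use them only through the following consequences. As $N_0\to\infty$,
$$\hat\alpha-\alpha\overset{p}{\to}\widetilde W=\frac1N\sum_{s=1}^N h_s\xi_s,$$
the estimators $\hat h_s$ are consistent, and the empirical distribution of the normalized control residuals is uniformly consistent for $F$ (their Proposition 4.1).

Let $q(u)$ be the $(1-u)$-quantile of $|\xi_s|$.

**Assumption 2.1.** The function $q$ is continuous and strictly decreasing on $(0,1]$.

We can then write $|\xi_s|=q(p_s)$, where $p_s$ is uniform on $[0,1]$. Let $p_{(1)}\le\dots\le p_{(N)}$ be the ordered values, and let $p_{-s}$ omit coordinate $s$. The next condition restates Assumption 5.1 of AF.

**Assumption 2.2 (PRDS).** For every $s$ and every bounded nondecreasing Borel function $\varphi$, the map $u\mapsto \mathbb E[\varphi(p_{-s})\mid p_s=u]$ is nondecreasing.

Let $\mathcal P_N$ be the set of laws with uniform marginals that satisfy Assumption 2.2. Put $\bar h=N^{-1}\sum_s h_s$ and $w_s=h_s/(N\bar h)$, and label the units so that $w_1\ge\dots\ge w_N$. Our object of interest is
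$$c^*=\min\Big\{c:\ \sup_{\mathbb P\in\mathcal P_N}\mathbb P(S>c)\le\tau\Big\},\qquad S=\sum_s w_s\,q(p_s).$$

Since $|\widetilde W|\le\bar hS$, the value $\bar hc^*$ is a valid critical value for $|\widetilde W|$. If $F$ is symmetric, no smaller value is valid, because all the $\xi_s$ may share one independent random sign.

## 3 Existing critical values

Define
$$\mathrm{ES}=\frac1\tau\int_0^\tau q(u)\,du,\qquad c_{\rm BH}=\sum_{k=1}^N w_k\,q\Big(\frac{k\tau}N\Big).$$
For symmetric $F$, and up to the factor $\bar h$, the population critical values of AF are as follows.

- Method 1 uses $c_1=\min\{q(\tau/N),\mathrm{ES}\}$.
- Method 2 uses $c_2=\min\{c_1,c_{\rm BH}\}$, which is $c_{\rm BH}$ when the weights are equal.
- Method 3 uses $q(\tau)$, and assumes that comonotonicity is the worst case.

## 4 Case with $N=2$: an exact solution

Call $D\subseteq[0,1]^2$ a lower set if $x\in D$ and $0\le x'\le x$ imply $x'\in D$. Writing $|\cdot|$ for area, let
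$$M(D)=\max_{0<a\le1}\frac{|D\cap[0,a]^2|}{a}.$$
Let $\Pi_a\in\mathcal P_2$ be the following law. With probability $a$, the two coordinates are independent and uniform on $[0,a]$. Otherwise they are equal and uniform on $(a,1]$.

**Proposition 4.1.** *For every Borel lower set $D$,*
$$\max_{\mathbb P\in\mathcal P_2}\mathbb P(D)=M(D),$$
*and the maximum is attained by some $\Pi_a$.*

**Corollary 4.1.** *Suppose $N=2$ and Assumption 2.1 holds. Let $D_c=\{(x,y):w_1q(x)+w_2q(y)>c\}$. Then $c^*=\min\{c:M(D_c)\le\tau\}$, and $c^*<c_{\rm BH}$.*

*Proof.* See Appendix A.1.

In the worst case, a common shock pushes both units into the tail, and within the tail they are independent. This is the mirror image of the laws with comonotone tails studied by De Vecchi, Nendel and Streicher (2024).

Proposition 4.1 characterizes all monotone tests that are valid for two PRDS p-values. For $m\le1/2$, the maximizers $a=\sqrt2\,m$ and $a=\sqrt e\,m$ give, respectively,
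$$\max_{\mathcal P_2}\mathbb P\Big(\frac{p_1+p_2}2\le m\Big)=(4-2\sqrt2)\,m,\qquad \max_{\mathcal P_2}\mathbb P\big(\sqrt{p_1p_2}\le m\big)=\frac{2m}{\sqrt e}.$$
The two constants are about 1.17 and 1.21. Under arbitrary dependence both equal 2. The Williamson–Downs bound under positive quadrant dependence is $2m-m^2$. Table 1 shows the resulting critical values.

**Table 1: Critical values with two equally weighted units, $\tau=0.05$**

| $F$ | Method 1 | Method 2 | $c^*$ | Method 3 |
|---|---|---|---|---|
| Uniform on $[-1,1]$ | 0.9750 | 0.9625 | 0.9573 | 0.9500 |
| Standard normal | 2.24 | 2.10 | 2.04 | 1.96 |
| Standard Laplace | 3.69 | 3.34 | 3.19 | 3.00 |

## 5 Case with $N>2$

### 5.1 Raising the BH levels

Let
$$d_k=k+\frac{(\sqrt k-2)_+}{3}.$$

**Proposition 5.1.** *For every $N$ and every $\mathbb P\in\mathcal P_N$,*
$$\mathbb P\Big(\sum_{j=1}^k p_{(j)}\le\frac\tau N\sum_{j=1}^k d_j\ \text{ for some }1\le k\le N\Big)\le\tau. \tag{1}$$

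The Simes inequality gives (1) with $j$ in place of $d_j$. Control of partial sums is enough for DID under the following shape restriction, which holds for all symmetric unimodal errors.

**Assumption 5.1.** The function $q$ is convex on $(0,2\tau]$. That is, $|\xi_s|$ has a nonincreasing density beyond $q(2\tau)$.

**Corollary 5.1.** *Suppose Assumptions 2.1, 2.2 and 5.1 hold, and let*
$$c^+=\sum_{k=1}^N w_k\,q\Big(\frac{d_k\tau}N\Big).$$
*Then $\mathbb P(S\ge c^+)\le\tau$. We have $c^+\le c_{\rm BH}$, strictly if $N\ge5$. Moreover, $c^*<c_{\rm BH}$ for every $N\ge2$.*

*Proof.* See Appendices A.2 and A.3.

These results lead to the following test of $H_0:\alpha=\alpha_0$.

> **Algorithm 1**
> 1. Compute $\hat\alpha$, the $\hat h_s$, and the empirical counterpart $\hat q$ of $q$ from the normalized control residuals.
> 2. Compute the plug-in estimate $\hat c$ of $c^*$ if $N=2$, and of $c^+$ if $N>2$.
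> 3. Reject if $|\hat\alpha-\alpha_0|>\hat c\,N^{-1}\sum_s\hat h_s$.

**Corollary 5.2.** *Suppose Assumptions 2.1 and 2.2 hold, and also Assumption 5.1 if $N>2$. Under the null, the rejection probability of Algorithm 1 has limit superior at most $\tau$ as $N_0\to\infty$.*

*Proof.* See Appendix A.3.

### 5.2 The exact order of the gain

The next result compares the population critical values across values of $N$.

**Proposition 5.2.** *Suppose Assumption 2.1 holds, $\mathbb E|\xi_s|^\nu<\infty$ for some $\nu>2$, and $w_1\le\Lambda/N$. There are constants $0<\underline C\le\overline C<\infty$, depending only on $F$, $\tau$, $\nu$ and $\Lambda$, such that the following hold.*

*(i) For every $N\ge2$,*
$$\underline C\,N^{-1/2}\le \mathrm{ES}-c^*\le\overline C\,N^{-1/2}.$$

*(ii) Method 2 satisfies $\mathrm{ES}-c_2=o(N^{-1/2})$ as $N\to\infty$.*

*(iii) With equal weights and Assumption 5.1, $\mathrm{ES}-c^+\ge\underline C\,N^{-1/2}$.*

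*Proof.* See Appendix A.4.

**Remark 5.1.** The order $\sqrt k$ in Proposition 5.1 is optimal. Suppose (1) holds for some other sequence $(d_k)$. With $q(u)=1-u$ and equal weights, it gives $c^*\le1-\tau N^{-2}\sum_{k\le N}d_k$. Since $\mathrm{ES}=1-\tau/2$, part (i) forces $\sum_{k\le N}(d_k-k)\le(\overline C/\tau)N^{3/2}$.

**Remark 5.2.** Since $\mathrm{ES}>q(\tau)$, part (i) also shows that, for large $N$, positive dependence closes only a small part of the distance between Methods 1 and 3.

## 6 Conclusion

For errors with decreasing tail density, the projected BH critical value is never the smallest one valid under positive dependence. We find the smallest one for two treated units, and its distance from expected shortfall up to constants in general. Raising the BH levels attains this order with equal weights.

We have not found the exact value of $c^*$ for $N\ge3$, and the constant $1/3$ is not optimized. The numerical gain from $c^+$ is slight in designs with around ten treated units.

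## References

Abramovich, F., Benjamini, Y., Donoho, D. and Johnstone, I. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34.

Alvarez, L. and Ferman, B. (2020). Inference in difference-in-differences with few treated units and spatial correlation. arXiv:2006.16997, revised version.

arXiv:2612.40193. A sharp crossing inequality for ordered p-values and the boundary FDR of the support line.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.

Bignozzi, V., Puccetti, G. and Rüschendorf, L. (2015). Reducing model risk via positive and negative dependence assumptions. *Insurance Math. Econom.* 61.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2.

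Chen, Y., Liu, P., Tan, K. S. and Wang, R. (2020). Trade-off between validity and efficiency of merging p-values under arbitrary dependence. arXiv:2007.12366.

Conley, T. and Taber, C. (2011). Inference with "difference in differences" with a small number of policy changes. *Rev. Econ. Stat.* 93.

Denuit, M., Dhaene, J. and Ribas, C. (2001). Does positive dependence between individual risks increase stop-loss premiums? *Insurance Math. Econom.* 28.

De Vecchi, C., Nendel, M. and Streicher, J. (2024). Upper comonotonicity and risk aggregation under dependence uncertainty. arXiv:2406.19242.

Ferman, B. and Pinto, C. (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. *Rev. Econ. Stat.* 101.

Frandsen, B. and Lefgren, L. (2021). Partial identification of the distribution of treatment effects with an application to the Knowledge Is Power Program (KIPP). *Quant. Econ.* 12.

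Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Lux, T. and Papapantoleon, A. (2016). Model-free bounds on Value-at-Risk using extreme value information and statistical distances. arXiv:1610.09734.

Makarov, G. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* 26.

Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.* 14.

Sarkar, S. (1998). Some probability inequalities for ordered MTP₂ random variables: a proof of the Simes conjecture. *Ann. Statist.* 26.

Simes, R. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73.

Szarek, S. (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika* 107.

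Wang, R., Peng, L. and Yang, J. (2013). Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. *Finance Stoch.* 17.

Williamson, R. and Downs, T. (1990). Probabilistic arithmetic I. *Int. J. Approx. Reason.* 4.

## Appendix A Proof of results in the main text

Auxiliary notation is local to each proof.

### A.1 Proof of Proposition 4.1 and Corollary 4.1

Assume $D$ is nonempty, and let $d=\sup\{x:(x,x)\in D\}$. If $d\le a$, then $\Pi_a(D)=|D\cap[0,a]^2|/a$. If $d>a$, that ratio equals $a$, and $\Pi_a(D)=d=|D\cap[0,d]^2|/d$. Hence $\max_a\Pi_a(D)=M(D)$. It remains to show $\mathbb P(D)\le M(D)$ for $\mathbb P\in\mathcal P_2$.

**Step 1: staircases.** Let $D=\bigcup_{k=1}^n[0,x_k]\times[0,y_k]$, with $0=x_0<x_1<\dots<x_n$ and $y_1>\dots>y_n>y_{n+1}=0$. Let $C$ be the distribution function of $\mathbb P$, and put $\rho(x,y)=C(x,y)/(xy)$ on $(0,1]^2$.

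By Assumption 2.2, $C$ is concave in each argument. So $\rho$ is nonincreasing in each argument, and $1\le\rho\le1/\max(x,y)$. Write $B_b=\{(x,y)\in(0,1]^2:\max(x,y)<b\}$. Then $L_\theta=\{\rho>\theta\}$ is a lower subset of $B_{1/\theta}$, and the two sets coincide when $\theta<1$.

For $L\subseteq(0,1]^2$, define
$$J(L)=\sum_{k=1}^n x_ky_k\mathbf 1\{(x_k,y_k)\in L\}-\sum_{k=1}^{n-1}x_ky_{k+1}\mathbf 1\{(x_k,y_{k+1})\in L\}.$$
Then
$$\mathbb P(D)=\sum_{k=1}^nC(x_k,y_k)-\sum_{k=1}^{n-1}C(x_k,y_{k+1})=\int_0^\infty J(L_\theta)\,d\theta. \tag{2}$$

We claim that every lower subset $L$ of $B_b$ satisfies
$$J(L)\le\max\{0,J(B_b)\}. \tag{3}$$
If $L$ contains no corner $(x_k,y_k)$, then $J(L)\le0$. Otherwise let $i$ and $j$ index the first and last such corners. Along with $(x_k,y_k)$, the set $L$ contains $(x_k,y_{k+1})$ if $k<n$, and $(x_{k-1},y_k)$ if $k>1$. Therefore
$$J(L)\le T(i,j):=\sum_{k=i}^jx_k(y_k-y_{k+1})-x_{i-1}y_i.$$
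Now $T$ is nondecreasing in $j$, and $T(i-1,j)-T(i,j)=(x_{i-1}-x_{i-2})y_{i-1}\ge0$. Also $J(B_b)=T(i',j')$, where $i'=\min\{k:y_k<b\}\le i$ and $j'=\max\{k:x_k<b\}\ge j$. This proves (3).

By (3), if $J(B_b)$ is positive for some $b$, it is positive for all larger $b$. Let $a=\min\{1,\inf\{b:J(B_b)>0\}\}$, which is positive. Then $J(L_\theta)\le J(B_{1/\theta})$ for $\theta<1/a$, and $J(L_\theta)\le0$ for $\theta>1/a$. Consequently,
$$\mathbb P(D)\le\int_0^{1/a}J(B_{1/\theta})\,d\theta=\Pi_a(D)\le M(D).$$
The equality is (2) applied to $\Pi_a$, for which $\rho=1/\max(x,y,a)$.

**Step 2: general sets.** The ratios defining $M(D)$ and $M(D')$ differ by at most $\min\{a,|D\triangle D'|/a\}$. Hence
$$|M(D)-M(D')|\le|D\triangle D'|^{1/2}. \tag{4}$$
Let $D^{(n)}$ be the union of the closed cells of the $n\times n$ grid whose lower-left corner lies in $D$. It is a staircase containing $D$, and $|D^{(n)}\setminus D|\le2/n$. Thus $\mathbb P(D)\le M(D^{(n)})\to M(D)$, which proves the proposition.

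**Step 3: the corollary.** The formula for $c^*$ is immediate. The level sets of $S$ have zero area, so $M(D_c)$ is continuous in $c$ by (4).

The set $D_{c_{\rm BH}}$ lies in $\{p_{(1)}\le\tau/2\}\cup\{p_{(2)}\le\tau\}$, whose area within $[0,a]^2$ is $\tau a$ for $a\ge\tau$. It also misses a neighborhood of $(\tau,\tau)$. So its ratio is below $\tau$ for $a\ge\tau$, and at most $a$ for $a<\tau$. Hence $M(D_{c_{\rm BH}})<\tau$, and $c^*<c_{\rm BH}$ by continuity. ∎

### A.2 Proof of Proposition 5.1

We use the following variant of the dependency-control argument of Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008).

**Lemma A.1.** *Let $V(x;p_{-s})\in[0,1]$ be Borel, nondecreasing in $x$ and in $p_{-s}$, and zero for $x\le0$. Suppose it has a left derivative $g$ in $x$. Under Assumption 2.2, $\mathbb E\,g(p_s/r;p_{-s})\le r$ for every $r>0$.*

*Proof.* Let $G(u)=\mathbb E[V(u/r;p_{-s})\mid p_s=u]$, with $G(u)=0$ for $u\le0$. For small $\epsilon>0$, Assumption 2.2 gives $\mathbb E[V(u/r-\epsilon;p_{-s})\mid p_s=u]\ge G(u-r\epsilon)$. Hence
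$$\mathbb E\,\frac{V(p_s/r;p_{-s})-V(p_s/r-\epsilon;p_{-s})}{\epsilon}\le\frac1\epsilon\int_0^1[G(u)-G(u-r\epsilon)]\,du\le r.$$
Fatou's lemma concludes. ∎

Let $r=\tau/N$, $x_s=p_s/r$ and $t_k=\sum_{j\le k}d_j$. We construct one such $V$ for each unit, so that the derivatives add up to at least one on the event in (1). Taking expectations then bounds the probability of that event by $Nr=\tau$.

**Step 1: selection.** Define
$$Z(x)=\max_{I\subseteq\{1,\dots,N\}}\Big(t_{|I|}-\sum_{s\in I}x_s\Big)=\max_{0\le k\le N}\sum_{j\le k}(d_j-x_{(j)}),$$
and let $K(x)$ be the largest maximizing $k$. This is a penalized selection rule of the kind used by Abramovich et al. (2006). The event in (1) is $\{K(x)\ge1\}$. Each increment $d_j-x_{(j)}$ is nonincreasing in $x$, so both $Z$ and $K$ are nonincreasing in $x$.

Let $x^s$ be $x$ with coordinate $s$ set to zero. Then $K(x^s)\ge1$.

Suppose $K(x)=k\ge1$ and $Z(x)=z$, and let $I$ index the $k$ smallest coordinates. For $s\in I$, passing to $x^s$ raises the objective by exactly $x_s$ at $I$, and by at most $x_s$ at any other set. So $I$ remains a maximizer and no new maximizer appears:
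$$K(x^s)=k,\qquad Z(x^s)=z+x_s\qquad(s\in I). \tag{5}$$

Maximality also gives $\sum_{j=l}^k(d_j-x_{(j)})\ge0$ for every $l\le k$. In particular, $x_{(k)}\le d_k$. The sequence $d_j+x_{(j)}$ is nondecreasing and at least 1, so summation by parts gives $\sum_{j\le k}(d_j^2-x_{(j)}^2)\ge z$. Since $\sum_{s\in I}x_s=t_k-z$, we obtain
$$\sum_{s\in I}x_s(d_k-x_s)\ge Q_k-(d_k-1)z,\qquad Q_k:=\sum_{j\le k}d_j(d_k-d_j). \tag{6}$$

**Step 2: the functions $V$.** For $z\ge0$, set
$$B_1=B_2=0,\qquad B_3(z)=\frac1{2+3z},\qquad B_k(z)=\frac{\zeta_k}{\zeta_k+z}\ \ (k\ge4),$$
where $\zeta_k=k(\sqrt k-1)/4$. Each $B_k$ is nonincreasing with values in $[0,1]$.

We check that $(1+B_k(z))/d_k$ is nonincreasing in $k$. Its first four values are
$$1\ \ge\ \frac12\ \ge\ \frac{1+z}{2+3z}\ \ge\ \frac{2+z}{4+4z}.$$
For $k\ge4$, the ratio $\zeta_k/k^2$ is nonincreasing, and $B=\zeta/(\zeta+z)$ satisfies $\partial\log(1+B)/\partial\log\zeta=B(1-B)/(1+B)\le1/4$. Since $d_k\le25k/24$,
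$$\frac{1+B_{k+1}}{1+B_k}\le\Big(1+\frac1k\Big)^{1/2}\le1+\frac1{d_k}\le\frac{d_{k+1}}{d_k}.$$

For a scalar $x$ with $0\le x\le\min(d_k,y)$, define
$$V_k(x;y)=\frac x{d_k}+B_k(y-x)\,\frac{x(d_k-x)}{d_k^2}.$$
Set $V_k=0$ to the left of this interval and $V_k=1$ to its right. Because $0\le B_k\le1$, we have $0\le V_k\le1$. On $(0,\min(d_k,y)]$ the left derivative is
$$g_k(x;y)=\frac{d_k+B_k(y-x)(d_k-2x)+|B_k'(y-x)|\,x(d_k-x)}{d_k^2}\ge0,$$
and elsewhere it is zero. So $V_k$ is nondecreasing in $x$. It is nonincreasing in $y$ because $B_k$ is nonincreasing.

It is also nonincreasing in $k$. It suffices to compare $V_k(x;z+x)/x$ with $V_{k+1}(x;z+x)/x$ for fixed $z\ge0$ and $0<x\le d_k$. Both are affine in $x$. The first is at least the second as $x\to0$, by the previous check, and at $x=d_k$, where $V_k=1$.

By Step 1, Lemma A.1 therefore applies to $V_{K(x^s)}(\,\cdot\,;Z(x^s))$ for each $s$.

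**Step 3: the derivatives add up to at least one.** Suppose $K(x)=k\ge1$ and $Z(x)=z$. Almost surely all $x_s>0$. Units outside $I$ contribute nonnegative terms. With $e_k=2t_k-kd_k$, equations (5) and (6) give
$$d_k^2\sum_{s\in I}g_k(x_s;z+x_s)\ge kd_k+B_k(z)(2z-e_k)+|B_k'(z)|\big(Q_k-(d_k-1)z\big).$$
Writing $\delta_k=d_k-k$, it suffices to prove that, for all $z\ge0$,
$$B_k(z)(2z-e_k)+|B_k'(z)|\big(Q_k-(d_k-1)z\big)\ge d_k\delta_k. \tag{7}$$

For $k\le2$, both sides vanish. For $k=3$, the right side is zero and the left side is $(6z^2-11z+6)/(2+3z)^2>0$.

For $k\ge4$, put $v=\sqrt k$ and $W=\zeta_k+z$. After division by $\zeta_k$, inequality (7) becomes $A-H/W+P/W^2\ge0$, where
$$A=2-\frac{d_k\delta_k}{\zeta_k},\qquad H=2\zeta_k+e_k+d_k-1,\qquad P=Q_k+(d_k-1)\zeta_k.$$
From $d_k\le25k/24$ and $Q_k\ge\sum_{j\le k}j(k-j)=(k^3-k)/6$, we get
$$A\ge A_0:=\frac{11v+14}{18(v-1)},\qquad P\ge P_0:=\frac{v^2(v^2-1)(2v^2+3v-1)}{12}.$$
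The trapezoid rule underestimates the integral of a concave function, so
$$\sum_{j\le k}\delta_j\le\int_4^k\frac{\sqrt u-2}3\,du+\frac{\delta_k}2=\delta_k\Big[\frac23(k-v-2)+\frac12\Big]\le\delta_k\Big(\frac{2k}3-\frac12\Big).$$
Hence $e_k+d_k=2k+2\sum_{j\le k}\delta_j-(k-1)\delta_k\le2k+k\delta_k/3$. This gives $H\le H_0:=v^2(11v+23)/18$. Finally,
$$4A_0P_0-H_0^2=\frac{v^2}{324}\big(11v^4-8v^3+23v^2+102v-84\big)>0.$$
So $A_0-H_0/W+P_0/W^2>0$ for all $W>0$, and (7) holds strictly. ∎

### A.3 Proof of Corollaries 5.1 and 5.2

**Corollary 5.1.** The function $\tilde q(u)=q(\min\{u,2\tau\})$ is convex and nonincreasing. It is at least $q$, and equals $q$ at the points $d_k\tau/N$. Let $-\gamma_k$ be its right derivative at $p_{(k)}$. By rearrangement and convexity,
$$S-c^+\le\sum_kw_k\big[\tilde q(p_{(k)})-\tilde q(d_k\tau/N)\big]\le\sum_kw_k\gamma_k\big(d_k\tau/N-p_{(k)}\big).$$
The sequence $w_k\gamma_k$ is nonnegative and nonincreasing. Outside the event in (1), all partial sums of $d_k\tau/N-p_{(k)}$ are negative. Summation by parts then gives $S<c^+$ if $\gamma_1>0$. If $\gamma_1=0$, then $S\le q(2\tau)<c^+$. Hence $\mathbb P(S\ge c^+)\le\tau$.

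We have $d_k\ge k$, strictly for $k\ge5$, which gives the comparison of $c^+$ with $c_{\rm BH}$. Given Corollary 4.1, it remains to show $c^*<c_{\rm BH}$ for $N\in\{3,4\}$.

Repeat Appendix A.2 with $(d_3,d_4)=(3\theta,4\theta)$, $\theta>1$, and the same $B_k$. Steps 1 and 2 still hold. At $\theta=1$, inequality (7) is strict for $k=3,4$, and it is only needed for $z\le t_k$. By continuity it holds for $\theta$ close to 1. The argument above then yields a valid critical value below $c_{\rm BH}$. ∎

**Corollary 5.2.** Let $c_0$ be $c^*$ if $N=2$ and $c^+$ otherwise. In both cases $\mathbb P(S\ge c_0)\le\tau$. For $N=2$, this follows from Proposition 4.1, because the level set has zero area. If $\hat c\overset p\to c_0$, the limit superior of the rejection probability is at most $\inf_{\epsilon>0}\mathbb P(S>c_0-\epsilon)\le\tau$.

By Assumption 2.1, $\hat q$ is pointwise consistent on $(0,1)$, which settles $N>2$. For $N=2$, it implies $|\hat D_c\triangle D_c|\overset p\to0$ for each $c$, so $M(\hat D_c)\overset p\to M(D_c)$ by (4). By definition, $M(D_c)>\tau$ for $c<c^*$. It remains to show $M(D_c)<\tau$ for $c>c^*$.

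Suppose instead that $M(D_c)=\tau$, attained at $a$. Then $a\ge\tau$. The comonotone law gives $c^*\ge q(\tau)$, so $q(a)\le c^*<c$. By continuity, $D_{c^*}\setminus D_c$ has positive area within $[0,a]^2$. This gives $M(D_{c^*})>\tau$, a contradiction. ∎

### A.4 Proof of Proposition 5.2

**Step 1: upper bound on $c^*$.** Let $t=\tau/2$, $y(u)=(q(u)-q(\tau))_+$ and $R=\sum_sw_sy(p_s)$, so that $S\le q(\tau)+R$. Let $\epsilon_s$ be iid uniform on $[0,t]$, independent of $p$. Form $R'$ from $R$ by replacing each $p_s\le t$ with $\epsilon_s$. We claim that
$$\mathbb E(R-b)_+\ge\mathbb E(R'-b)_+\quad\text{for every }b. \tag{8}$$

As in Denuit, Dhaene and Ribas (2001), we replace one coordinate at a time. At coordinate $s$, condition on the other $\epsilon_j$. The sum $T$ of the other terms is then a nonincreasing function of $p_{-s}$, and
$$(w_sy(p_s)+T-b)_+=(T-b)_++\int_0^\infty\mathbf 1\{w_sy(p_s)>z\}\,\mathbf 1\{T>b-z\}\,dz.$$
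The first event in the integral has the form $\{p_s<u\}$. By Assumption 2.2, $u\mapsto\mathbb P(p_s<u,\ T>b-z)$ is concave. Resampling replaces this function with its chord on $[0,t]$ and leaves it unchanged elsewhere. This proves (8).

Let $m=\mathbb Ey(\epsilon_1)$, $\lambda=y(t)/m\in(0,1)$ and $R^\circ=\sum_sw_sy(\epsilon_s)$. Put $\pi=\lambda\mathbf 1\{R^\circ>m\}$ and $\beta=\mathbb E\pi<1$. With $A=\{R>b\}$, inequality (8) gives $\mathbb E[(R-b)\mathbf 1_A]\ge\mathbb E[(R'-b)\pi\mathbf 1_A]$. That is,
$$(1-\beta)\,b\,\mathbb P(A)\le\mathbb E[\mathbf 1_AY],\qquad Y:=R-\mathbb E[\pi R'\mid p].$$

The $s$th term of $Y$ is $w_s(1-\beta)y(p_s)$ if $p_s>t$. Otherwise it is $w_s(y(p_s)-\mathbb E[\pi y(\epsilon_s)])\ge w_s(y(t)-\lambda m)=0$. So $Y\ge0$, and
$$0<\mathbb EY=(1-\beta)\tau(\mathrm{ES}-q(\tau))-t\lambda\,\mathbb E(R^\circ-m)_+.$$
Choosing $b=\mathbb EY/((1-\beta)\tau)$ gives $\mathbb P(A)\le\tau$. This $b$ does not depend on $\mathbb P$, so
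$$c^*\le q(\tau)+b\le\mathrm{ES}-\frac\lambda4\,\mathbb E|R^\circ-m|.$$

For independent random signs $\sigma_s$, Khinchin's inequality states that $\mathbb E|\sum a_s\sigma_s|\ge\|a\|_2/\sqrt2$ (Szarek, 1976). With symmetrization and Jensen's inequality, it gives
$$\mathbb E|R^\circ-m|\ge2^{-3/2}\,\|w\|_2\,\mathbb E|y(\epsilon_1)-m|.$$
Since $\|w\|_2\ge N^{-1/2}$, the first inequality in (i) follows.

**Step 2: a density with almost no lower tail.** For the second inequality in (i), we may assume $N$ is large, because $c^*\ge0$. We remove the lower tail from an independent law, and then restore uniform marginals and PRDS by adding a mass of order $N^{-1/2}$.

Fix $\gamma\in(1/\nu,1/2)$. Let $a\in[\tau,1]$ be chosen later, and let $J=\lceil\log_2N\rceil$. For $0\le k<J$, define
$$\Delta_k=q(a2^{-k-1})-q(a2^{-k}),\qquad \ell_k(x)=\min\Big\{1,\frac{(q(ax)-q(a2^{-k}))_+}{\Delta_k}\Big\}.$$
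For $x\in(0,1]$ we then have
$$q(a)+\sum_k\Delta_k\ell_k(x)=\min\{q(ax),q(a2^{-J})\}. \tag{9}$$

For $u\in[0,1]^N$, let $L_k(u)=\sum_s(Nw_s/\Lambda)\ell_k(u_s)$. Write $\mathbb P_0$ and $\mathbb E_0$ for the uniform law on $[0,1]^N$, and put $\mu_k=\mathbb E_0L_k$ and $D_k=\Gamma\sqrt N\,2^{-\gamma k}$.

The summands of $L_k$ lie in $[0,1]$ and have second moments at most $2^{-k}$. For $X\ge0$ and $\theta>0$, we have $\mathbb Ee^{-\theta X}\le\exp(-\theta\mathbb EX+\theta^2\mathbb EX^2/2)$. The Chernoff bound thus gives
$$\mathbb P_0(L_k\le\mu_k-D_k)\le\pi_k:=\exp\big(-\Gamma^22^{(1-2\gamma)k}/2\big).$$
Fix $\Gamma\ge1$ so that $\sum_{k\ge0}\pi_k\le1/2$.

Let $\lambda=1/(8J)$. Let $\eta_k$ be the distribution function of the sum of a uniform variable on $[\mu_k-3D_k,\mu_k-2D_k]$ and an independent variable with density $\frac\lambda2e^{-\lambda|x|}$. Put $\varepsilon=\exp(-\lambda(N^{1/2-\gamma}-1))$, which vanishes faster than any power of $1/N$. Since $D_k\ge N^{1/2-\gamma}$, the following hold.

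- **(a)** $\eta_k'\le1/D_k$.
- **(b)** $\eta_k\ge1-\varepsilon$ on $[\mu_k-D_k-1,\infty)$, and $\eta_k\le\varepsilon$ on $(-\infty,\mu_k-4D_k]$.
- **(c)** If $\psi=\eta_k$, or $\psi=\eta_k(\cdot+b)-\eta_k$ with $b\ge0$, then $\psi(x+z)\le e^{\lambda|z|}\psi(x)$. This is inherited from the Laplace density.

Let $\omega=\prod_k\eta_k(L_k)$. By (b), $\mathbb E_0\omega\ge(1-J\varepsilon)/2\ge1/4$. The density $f=\omega/\mathbb E_0\omega$ is nonincreasing, and so are its marginal densities $m_s$.

Changing one coordinate moves each $L_k$ by at most 1. By (a) and (b), this moves $\omega$ by at most $\sum_k[\mathbf 1\{L_k\le\mu_k-D_k\}/D_k+\varepsilon]$. Therefore
$$\sup_x|m_s(x)-1|\le4\sum_{k<J}\Big(\frac{\pi_k}{D_k}+\varepsilon\Big)\le\frac\kappa2,\qquad\kappa:=\frac{C_1}{\sqrt N},$$
where $C_1$ depends only on $\gamma$. We now set $a=\tau/(1-3\kappa)$.

**Step 3: restoring PRDS.** Let $g=\lambda\sum_k\ell_k$, which is nonincreasing with values in $[0,1/8]$. Define
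$$n^-=1+2\Big(g-\int_0^1g\Big),\qquad n_s^+=2-n^-+\frac{1-2\kappa}\kappa(1-m_s).$$
Both are probability densities on $[0,1]$. The first is nonincreasing. The second is nondecreasing, with values in $[1/4,7/4]$. For $z<z'$,
$$\log n_s^+(z')-\log n_s^+(z)\ge\tfrac12\big(n_s^+(z')-n_s^+(z)\big)\ge g(z)-g(z'). \tag{10}$$
By construction, the density
$$f^*(u)=(1-2\kappa)f(u)+\kappa\prod_jn^-(u_j)+\kappa\prod_jn_j^+(u_j)$$
has uniform marginals. Fix $s$ and $x<x'$, and consider
$$\chi(u_{-s})=\frac{f^*(x,u_{-s})-f^*(x',u_{-s})}{\prod_{j\ne s}n_j^+(u_j)}.$$

We claim that $\chi$ is nonincreasing. The third component of $f^*$ contributes a constant. The second contributes a nonnegative multiple of $\prod_{j\ne s}n^-(u_j)/n_j^+(u_j)$, which is nonincreasing.

For the first component, telescope $\omega(x,\cdot)-\omega(x',\cdot)$ over $k$. This writes it as a sum of products of nonnegative functions of type (c), with one factor for each $L_k$. Raising $u_j$ from $z$ to $z'$ therefore multiplies it by at most $e^{g(z)-g(z')}$. By (10), the denominator grows by at least this factor, which proves the claim.

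Under the product density $\prod_{j\ne s}n_j^+$, the function $\chi$ has mean zero. By the inequality of Harris (1960), a bounded nondecreasing function and a bounded nonincreasing function have nonpositive covariance under a product measure. So $\int\varphi f^*(x,\cdot)\le\int\varphi f^*(x',\cdot)$ for every bounded nondecreasing $\varphi$. Thus $f^*$ satisfies Assumption 2.2.

With probability $a$, let $p=au$ with $u\sim f^*$. Otherwise let all the $p_s$ be equal and uniform on $(a,1]$. This law belongs to $\mathcal P_N$.

**Step 4: lower bound on $c^*$.** By (b), the set $G=\{L_k>\mu_k-4D_k\text{ for all }k\}$ has probability at least $1-4\varepsilon$ under $f$. For $u\in G$, equation (9) gives
$$\sum_sw_sq(au_s)>\frac1a\int_0^aq-\frac1a\int_0^{a/N}q-\frac{4\Lambda}N\sum_k\Delta_kD_k.$$

- The first term is at least $(1-3\kappa)\mathrm{ES}$.
- The second is at most $(\mathbb E\xi_s^2/(\tau N))^{1/2}$, by the Cauchy–Schwarz inequality.
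- By Markov's inequality, $\Delta_k\le(2^{k+1}\mathbb E|\xi_s|^\nu/\tau)^{1/\nu}$. Since $\gamma>1/\nu$, the third term is $O(N^{-1/2})$.

For a suitable $\overline C$ and all large $N$, it follows that
$$\mathbb P\big(S>\mathrm{ES}-\overline CN^{-1/2}\big)\ge\tau\,\frac{(1-2\kappa)(1-4\varepsilon)}{1-3\kappa}>\tau,$$
because $\varepsilon=o(\kappa)$. This completes (i).

**Step 5: parts (ii) and (iii).** Chebyshev's sum inequality and the monotonicity of $q$ give
$$c_{\rm BH}\ge\frac1N\sum_kq\Big(\frac{k\tau}N\Big)\ge\mathrm{ES}-\frac1\tau\int_0^{\tau/N}q.$$
The last integral is $o(N^{-1/2})$, since $q$ is square integrable. Also $q(\tau/N)>\mathrm{ES}$ for large $N$, so eventually $c_1=\mathrm{ES}$. This proves (ii).

With equal weights, $c_{\rm BH}<\mathrm{ES}$ for every $N$. Under Assumption 5.1, the slopes of $q$ on $(0,25\tau/24]$ are at most $-\gamma_0$ for some $\gamma_0>0$. Hence
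$$c_{\rm BH}-c^+\ge\frac{\gamma_0\tau}{N^2}\sum_{k\le N}(d_k-k)\sim\frac{2\gamma_0\tau}{9\sqrt N}.$$
This proves (iii), after reducing $\underline C$ if necessary. ∎
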